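# On the Exact Power of the Primal-Dual Schema and the Local-Ratio Technique with Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bar-Yehuda and Rawitz gave equivalent primal-dual and local-ratio frameworks that admit negative weights, and deduced that an integrality gap bounds their approximation ratio. We prove a converse. Once a linear 0/1 minimization program is put in equality form with binary slack variables, both frameworks attain its integrality gap and can reproduce every LP-relative approximation. For covering problems, polynomially many additional variables suffice to reproduce any approximation. Without additional variables the bound can be far from tight, and we replace it by min-max formulas. For the 2-edge-connected spanning subgraph problem in its edge variables, the best ratio of the frameworks is exactly 5/2. This improves the previous primal-dual ratio of $1+\sqrt3$.

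## 1 Introduction

The *primal-dual schema* builds an integral solution together with a dual solution that certifies its quality. Its use for approximation began with the vertex cover algorithm of Bar-Yehuda and Even [2]. Goemans and Williamson [15] made it a general tool for network design, and Bertsimas and Teo [7] expressed its ratio through the *strength* of the valid inequalities that it uses. The *local-ratio technique* [3, 1] instead subtracts from the objective a sequence of weight functions, under each of which all minimal solutions are nearly optimal.

Bar-Yehuda and Rawitz [4] extended both approaches to negative coefficients and proved that the resulting frameworks coincide. It follows that a local-ratio algorithm cannot certify a ratio below the integrality gap of a relaxation that implies its inequalities. The equivalence was later extended to maximization [5] and to fractional versions of the two methods [6]. Related translations are known for dual fitting [14] and for covering over general domains [18].

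Lower bounds have also been studied in the *stack model* of Borodin, Cashman, and Magen [9] (see also [19]), which restricts how an algorithm learns its input. Those authors remark that unrestricted growth rates can always lead to an optimal solution. Such rates need not certify any ratio, however. This leaves two questions. Can the frameworks of [4] attain the integrality gap? If they cannot, what ratio do they attain?

Our main result (Theorem 5) adds a third member to the equivalence. On the equality form of a linear 0/1 program, a solution can be obtained with ratio $r$, using inequalities valid for the relaxation, *if and only if* it costs at most $r$ times the LP optimum. Thus the bound of [4] becomes an equality, instance by instance. This brings LP rounding and dual fitting into the frameworks, as well as the algorithm of Jain and Vazirani [17], which [4] treats as a different approach. For covering problems, a polynomial-size extension lets the frameworks reproduce any approximate solution, with no LP involved (Theorem 6). Both simulations take the solution as input, so they do not yield faster algorithms.

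When no variables may be added, we give a min-max formula for each of the two generic algorithms of [4] (Theorems 1 and 2). The formula for the covering algorithm assumes that it must work from every partial solution. We also give a certificate that rules out all weight functions at once, including negative ones chosen with full knowledge of the input (Theorem 3).

We apply these results to three problems in their natural variables.

- For the *2-edge-connected spanning subgraph* problem, the best primal-dual ratio was 3 [21, 8] until Danciu and Ibrahimpur [12] obtained $1+\sqrt3$. We give a polynomial-time primal-dual algorithm with ratio $5/2$, and prove that the frameworks attain no smaller ratio.
- For *set cover* with an even number $m\ge6$ of points, the best ratio is exactly $(m+2)/4$, although the integrality gap is at most $1+\ln m$.
- For *survivable network design*, the ratio can exceed $|V|/10$, although the integrality gap is at most 2.

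These examples show that our converse needs both the additional variables and the negative weights. The lower bounds concern the ratio certified by one call of a generic algorithm. They do not apply to multiphase algorithms such as [21].

## 2 Definitions

We follow the notation of [4]. A problem consists of constraints $\mathcal F$ on $x\in\{0,1\}^E$, where $|E|=n$, and a *penalty* vector $p\ge0$. A *solution* is a vector that satisfies $\mathcal F$, and $\mathrm{Opt}(p)$ is the minimum of $p\cdot x$ over all solutions. We identify 0/1 vectors with sets, and assume that a solution exists and that $\emptyset$ is not one. In a *covering* problem, every superset of a solution is a solution.

For $z\subseteq E$, a set $x$ is *feasible with respect to $z$* if $x\cap z=\emptyset$ and $x\cup z$ is a solution. It is *minimal* if removing any one element destroys this property. Let $M(z)$ be the family of minimal sets and $P(z)$ its convex hull.

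**Definition 1 ([4]).** Let $r\ge1$. A weight function $\delta\in\mathbb R^E$ is *$r$-effective with respect to $z$*, with *witness* $\beta\ge0$, if it vanishes on $z$ and
$$\beta\le\delta\cdot x\le r\beta\qquad\text{for all }x\in M(z).$$
In this case the inequality $\delta\cdot x\ge\beta$ is also called $r$-effective.

The condition $\beta\ge0$ is automatic when $r>1$. The zero function is $r$-effective. For fixed $z$, so is every non-negative combination of $r$-effective functions.

The two generic algorithms of [4] follow. The first is for covering problems and starts with $z=\emptyset$.

**Algorithm LRcov$(p,z)$**

1. If $z$ is a solution, return $\emptyset$.
2. Choose $\delta\le p$, $r$-effective with respect to $z$, and $j\notin z$ with $\delta_j=p_j$.
3. Let $x\leftarrow\mathrm{LRcov}(p-\delta,z\cup\{j\})$.
4. Return $x$ if $x\cup z$ is a solution, and $x\cup\{j\}$ otherwise.

**Algorithm LRmin$(p)$**

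1. If some $x\in M(\emptyset)$ has $p\cdot x=0$, return such an $x$.
2. Choose $\delta\le p$, $r$-effective with respect to $\emptyset$, with $\delta_j=p_j$ for some $j$.
3. Return $\mathrm{LRmin}(p-\delta)$.

Algorithms PDcov and PDmin differ only in Step 2. They choose an $r$-effective inequality $\alpha\cdot x\ge\beta$ and take $\delta$ to be the largest multiple of $\alpha$ with $\delta\le p$. The multiplier is the dual variable, and the trivial inequality gives $\delta=0$.

An *$r$-run* is a terminating execution with parameter $r$. Its choices may depend on $p$ in any way. By Theorems 2–5 of [4], every $r$-run returns an $r$-approximation. An algorithm *attains $r$* on $\mathcal F$ if it has an $r$-run for every $p$.

Every primal-dual run is a local-ratio run, and every local-ratio run constructed below is also a primal-dual run. Hence each result stated for one framework holds for both.

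## 3 Local-Ratio

We first determine the best ratio in the given variables. As in the work of Carr and Vempala [10] on integrality gaps, the certificates are convex combinations of solutions.

**Lemma 1.** *Let $\emptyset\ne N\subseteq\{0,1\}^E$, $S\subseteq E$, and $r\ge1$. Exactly one of the following holds.*

*(i) Some $\delta$ is non-positive on $S$ and satisfies $1\le\delta\cdot x\le r$ for all $x\in N$.*

*(ii) There are $u,v\in\operatorname{conv}N$ and $t>r$ such that $tv-u$ is non-negative and vanishes outside $S$.*

*Proof.* If both hold, then $t\le t\,\delta\cdot v\le\delta\cdot u\le r$, a contradiction.

If (i) fails, Farkas' lemma gives multipliers $a_x,b_x\ge0$ whose sums satisfy $a>rb$, such that $\sum_x(a_x-b_x)x$ is non-negative and vanishes outside $S$. By adding the same small number to $a_x$ and $b_x$ for one $x$, we may assume $b>0$. Then (ii) holds with $v=\sum a_xx/a$, $u=\sum b_xx/b$, and $t=a/b$. ∎

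Define
$$\mu(\mathcal F)=\sup\{t:\ u,v\in P(\emptyset),\ u\le tv,\ \{j:u_j<tv_j\}\text{ contains no solution}\}.$$

**Theorem 1.** *Algorithm LRmin attains $r$ on $\mathcal F$ if and only if $r\ge\mu(\mathcal F)$.*

*Proof.* Suppose $r\ge\mu(\mathcal F)$ and fix $p$. The pairs $(\delta,\beta)$ in which $\delta\le p$ is $r$-effective with witness $\beta$ form a non-empty polyhedron, on which $\beta\le\mathrm{Opt}(p)$. Take a pair that maximizes $\beta$, and let $S=\{j:\delta_j=p_j\}$.

If $S$ contains no solution, then (ii) of Lemma 1 fails for $N=M(\emptyset)$, so (i) provides a function $\delta'$. For small $\epsilon>0$, the pair $(\delta+\epsilon\delta',\beta+\epsilon)$ contradicts maximality. Thus $S$ contains a solution, and hence a minimal one. Either the algorithm stops at once, or subtracting $\delta$ completes a run.

Suppose $r<\mu(\mathcal F)$. Then (ii) holds for some $S$ that contains no solution. Let $p$ be 0 on $S$ and 1 elsewhere, and assume that an $r$-run returns $x$. The sum $\delta$ of the subtracted functions is $r$-effective with some witness $\beta$. Moreover, $\delta\le p$, with equality on $x$. Since $x\not\subseteq S$, we have $r\beta\ge\delta\cdot x=p\cdot x\ge1$. So $\delta/\beta$ satisfies (i), a contradiction. ∎

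For a covering problem, call $z$ *full* if it is not a solution and $M(z)$ spans $\mathbb R^{E\setminus z}$. Define
$$\sigma(\mathcal F)=\sup\{t:\ z\text{ is full},\ u,v\in P(z),\ u=tv\},$$
with $\sigma(\mathcal F)=1$ if no set is full.

**Theorem 2.** *For a covering problem, LRcov$(p,z)$ has an $r$-run for every $p$ and every $z$ if and only if $r\ge\sigma(\mathcal F)$.*

*Proof.* Let $r\ge\sigma(\mathcal F)$, and suppose $z$ is not a solution. If $z$ is full, Lemma 1 on the ground set $E\setminus z$, with $S=\emptyset$, gives an $r$-effective function with a positive entry. If $z$ is not full, some non-zero function supported on $E\setminus z$ is orthogonal to $M(z)$. It has witness 0, and we may choose its sign so that it has a positive entry. In both cases, scaling by $\min\{p_j/\delta_j:\delta_j>0\}$ implements Step 2. The recursion has depth at most $n$.

Conversely, let $z$ be full and $u=tv$ with $t>r$. An $r$-effective $\delta$ satisfies $t\beta\le t\,\delta\cdot v=\delta\cdot u\le r\beta$. Hence $\beta=0$, so $\delta$ is orthogonal to $M(z)$ and must be zero. Step 2 is therefore impossible when $p$ is positive outside $z$. ∎

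In applications the algorithm starts from $z=\emptyset$. It may then avoid a bad partial solution by putting negative weights on zero-penalty elements instead of adding them to $z$. The following certificate excludes this as well.

**Definition 2.** Let $\mathcal F$ be a covering problem, and let $Z$ be a set that is not a solution. A solution $x$ is *$Z$-critical* if $(x\cup Z)\setminus\{j\}$ is not a solution for any $j\in x$. We call $Z$ a *$t$-obstruction* if:

(O1) there are convex combinations $u,v$ of $Z$-critical solutions such that $tv-u$ is positive on $Z$ and zero elsewhere;

(O2) the only function that vanishes on $Z$ and is orthogonal to all $Z$-critical solutions is zero.

An *extension* of $\mathcal F$ is a problem on a ground set $E\cup W$ whose solutions, restricted to $E$, are exactly the solutions of $\mathcal F$. The elements of $W$ have penalty zero. When LRcov is applied, the extension must be a covering problem.

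**Theorem 3.** *Let $Z$ be a $t$-obstruction, let $r<t$, and let $p$ be 0 on $Z$ and 1 on $E\setminus Z$. Neither LRcov nor LRmin has an $r$-run on $(\mathcal F,p)$. If weights must be non-negative, neither has an $r$-run on any extension.*

*Proof.* Let $z\subseteq Z$, and let $\delta\le p$ be $r$-effective with respect to $z$, with witness $\beta$. If $x$ is $Z$-critical, then $x\setminus z\in M(z)$, so $\beta\le\delta\cdot x\le r\beta$. Since $\delta\le0$ on $Z$, (O1) gives
$$0\le(t-r)\beta\le\delta\cdot(tv-u)\le0 .$$
Thus $\beta=0$ and $\delta$ vanishes on $Z$. By (O2), $\delta=0$. So the penalties never change, $z$ stays inside $Z$, and neither algorithm can finish.

In an extension, consider $z\subseteq Z\cup W$, with $z=\emptyset$ for LRmin. A function with $0\le\delta\le p$ vanishes on $Z\cup W$. Lift a $Z$-critical $x$ to a solution $x\cup w$, and prune $(x\cup w)\setminus z$ to a set that is minimal with respect to $z$. By criticality no element of $x\setminus Z$ is removed, so this set has weight $\delta\cdot x$. The same calculation gives $\delta=0$, and $z$ stays inside $Z\cup W$, which contains no solution. ∎

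## 4 Primal-Dual

We now show how an arbitrary primal-dual pair yields an effective inequality. Consider the program
$$\text{(IP)}\qquad \min\{p\cdot x:\ Ax\ge b,\ x\in\{0,1\}^n\}.$$
Here $A$ and $b$ are integral, with entries of any sign, and the rows include the bounds $-x_j\ge-1$. Its relaxation and the dual have the common value
$$\mathrm{LP}(p)=\min\{p\cdot x:Ax\ge b,\ x\ge0\}=\max\{b\cdot y:A^{T}y\le p,\ y\ge0\}.$$
The *integrality gap* is the least $r\ge1$ such that $\mathrm{Opt}(p)\le r\,\mathrm{LP}(p)$ for all $p\ge0$, and is infinite if there is no such $r$.

Choose $L\ge1$ so that every slack $A_ix-b_i$ is at most $2^L-1$ on the unit cube.

**Definition 3.** The *equality form* of (IP) has additional 0/1 variables $s_{ik}$ of penalty zero, and the constraints
$$A_ix-\sum_{k=0}^{L-1}2^ks_{ik}=b_i\qquad\text{for every row }i.$$
Let $Q$ be its relaxation, in which all variables range over $[0,1]$.

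The polytope $Q$ projects onto the relaxation of (IP). Every solution $x$ of (IP) has a unique lift $\hat x$. All lifts are minimal, because changing one variable violates an equation.

The following procedure receives a solution $x$ and a feasible dual solution $y$. They need not satisfy any complementary slackness condition.

**Algorithm Inequality$(p,x,y)$**

1. Set $\alpha_j\leftarrow p_j$ if $x_j=1$, and $\alpha_j\leftarrow(A^Ty)_j$ otherwise.
2. Set $\alpha_{ik}\leftarrow0$ if $s_{ik}=1$ in $\hat x$, and $\alpha_{ik}\leftarrow-2^ky_i$ otherwise.
3. Return the inequality $\alpha\cdot w\ge b\cdot y$.

**Theorem 4.** *The vector $\alpha$ satisfies $\alpha\le p$, with equality on $\hat x$, and*
$$b\cdot y\le\alpha\cdot w\le p\cdot x\qquad\text{for all }w\in Q.$$
*In particular, if $p\cdot x\le r\,b\cdot y$, the returned inequality is $r$-effective for the equality form.*

*Proof.* Consider the reduced costs $\rho_j=p_j-(A^Ty)_j$ and $\rho_{ik}=2^ky_i$, which are non-negative. Summing the equations with multipliers $y_i$ gives the usual identity
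$$p\cdot w=b\cdot y+\rho\cdot w\qquad(w\in Q).$$
By construction, $p-\alpha$ is zero on $\hat x$ and equals $\rho$ elsewhere. This proves the first claim, and gives
$$\alpha\cdot w=b\cdot y+\sum_{e\in\hat x}\rho_ew_e .$$
Since $0\le w\le1$, this value lies between $b\cdot y$ and $b\cdot y+\rho\cdot\hat x=p\cdot x$. ∎

## 5 Equivalence

Call a run on the equality form *LP-valid* if each subtracted function $\delta$ has a witness $\beta$ such that $\delta\cdot w\ge\beta$ on all of $Q$. The equivalence of (b) and (c) below, and the implication from them to (a), are essentially the result of [4]. The new direction starts from (a).

**Theorem 5.** *For every program (IP), penalty vector $p\ge0$, solution $x$, and $r\ge1$, the following are equivalent.*

*(a) $p\cdot x\le r\,\mathrm{LP}(p)$.*

*(b) PDmin has an LP-valid $r$-run on the equality form that returns $\hat x$.*

*(c) LRmin has an LP-valid $r$-run on the equality form that returns $\hat x$.*

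*Consequently, LP-valid $r$-runs exist for every $p\ge0$ on the original variables if and only if $r$ is at least the integrality gap of (IP).*

*Proof.* Assume (a). If $p\cdot x=0$, Step 1 may return $\hat x$. Otherwise $\mathrm{LP}(p)>0$, so Step 1 finds nothing. Apply Theorem 4 with an optimal dual solution $y$. The inequality is $r$-effective and valid for $Q$. Its dual variable is exactly 1, because $\alpha\le p$ and $\alpha_j=p_j>0$ for some $j\in x$. The remaining penalties vanish on $\hat x$, which the next call may return. This proves (b).

Statement (b) implies (c), since every primal-dual run is a local-ratio run.

Assume (c), and let $\delta$ and $\beta$ be the sums of the subtracted functions and of their witnesses. Then $\delta\le p$, with equality on $\hat x$. For an optimal $w\in Q$,
$$p\cdot x=\delta\cdot\hat x\le r\beta\le r\,\delta\cdot w\le r\,p\cdot w=r\,\mathrm{LP}(p).$$
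The last assertion follows by taking $x$ to be optimal. ∎

Given $x$ and any feasible $y$ with $p\cdot x\le r\,b\cdot y$, the run can be written down in polynomial time. Only rows with $y_i>0$ give weight to their slack variables. So this remains true for exponentially many rows, provided that $y$ is given by its non-zero entries and lifts are stored implicitly.

For covering problems, the partial solution $z$ lets us dispense with both the LP and the large number of variables.

**Theorem 6.** *For every covering problem $\mathcal F$ and integer $L\ge1$ there is a covering extension, with $2(n+1)L^2$ additional variables, that has the following property. Let $p$ be an integral penalty vector with $\sum_jp_j<2^L$, and let $x^\circ$ be a minimal solution with $p\cdot x^\circ\le r\,\mathrm{Opt}(p)$. Then LRcov has an $r$-run on the extension whose output, restricted to $E$, is $x^\circ$. The run can be computed from $p$ and $x^\circ$ in time polynomial in $n$ and $L$.*

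*Proof.* A *message* is a pair $m=(c,\tau)$, where $c\in\mathbb Z_{\ge0}^n$, $\sum_jc_j<2^L$, and $\tau\in\{0,\dots,2^L-1\}$. Write it as $(n+1)L$ bits $m_i$.

For each position $i$ create two blocks $B_{i,0}$ and $B_{i,1}$. Each block has $L$ elements, with *values* $1,2,\dots,2^{L-1}$. Let $W$ be the union of the blocks, and let $Z_m=\bigcup_iB_{i,m_i}$.

An *$m$-generator* is a set $x\cup Z_m\cup s$, where $x$ is a solution of $\mathcal F$ and $s\subseteq W\setminus Z_m$ has total value $\max\{0,c\cdot x-\tau\}$. The solutions of the new problem are the sets that contain a generator for some message. This is a covering extension of $\mathcal F$.

We claim that every set $g$ that is minimal with respect to $Z_m$ has the form $x\cup s$ for an $m$-generator. Indeed, $g\cup Z_m$ contains an $m'$-generator for some $m'$, built on some solution $x$. If $m'\ne m$, then $g$ contains a whole block outside $Z_m$, and this block has a subset of every value below $2^L$. So whether or not $m'=m$, the set $g$ contains $x\cup s$ for some $m$-generator. Minimality forces equality.

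Now take $m=(p,\tau)$ with $\tau=p\cdot x^\circ$. Let $\delta$ equal $p$ on $E$, zero on $Z_m$, and minus the value on $W\setminus Z_m$. For every set $x\cup s$ as in the claim,
$$\delta\cdot(x\cup s)=\min\{p\cdot x,\tau\}\in[\tau/r,\tau].$$
Thus $\delta$ is $r$-effective with respect to $Z_m$.

The run first adds the elements of $Z_m$, using the zero function. It then adds the elements of $x^\circ$, using $\delta$ for the first one and the zero function afterwards. (If $\tau=0$, it uses the zero function throughout.) The set $x^\circ\cup Z_m$ is a generator, and no proper subset of it contains one. Hence the recursion stops exactly at this set, and the reverse deletion keeps all of it. This also determines the outcome of every feasibility test in the run. ∎

The extension depends only on $\mathcal F$ and $L$, so one formulation serves all penalty vectors of this size and all algorithms. We do not claim that its feasibility can be tested efficiently on sets that do not occur in the run.

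## 6 Examples

**2-Edge-Connected Spanning Subgraph.** Given a 2-edge-connected multigraph $G=(V,E)$ with edge penalties, we seek a cheapest $x\subseteq E$ such that $(V,x)$ is 2-edge-connected.

Suppose $z$ is not a solution. Contracting the 2-edge-connected components of $(V,z)$ gives a forest $T$ with at least two nodes. Let $\kappa$ be its number of components. Call a node of degree at most one a *leaf*, and let $d_C$ be the number of leaves of component $C$. Set
$$c_C=\begin{cases}1/d_C&\text{if }d_C\in\{2,3\},\\0&\text{otherwise,}\end{cases}\qquad a_C=1-c_C .$$

Let $e\notin z$ join two different nodes. An end of $e$ in component $C$ contributes $a_C$ if it is a leaf, and a further $c_C$ if the other end lies outside $C$. Let $\delta_e\le2$ be the sum of these contributions. All other edges have weight zero.

Growing the duals of leaves in a single phase is due to Beyer, Chimani, and Spoerhase [8]. Danciu and Ibrahimpur [12] added the duals of components, at one common rate. Our rates depend on the number of leaves. (Nutov and Koren [20] use structure-dependent rates for a different problem.) The next proof uses the classical cactus structure of minimum cuts [13], and its two kinds of cycles parallel the twin and mixed edges of [12].

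**Lemma 2.** *Every $x\in M(z)$ satisfies $\delta\cdot x\le4(\kappa-1)+\sum_C2(d_C-1)a_C$.*

*Proof.* The graph $T\cup x$ is 2-edge-connected, and by minimality each edge of $x$ lies in a cut of size two. Identify pairs of nodes, discarding loops, for as long as this remains true. Call the nodes of the resulting graph *classes*.

Any two classes are separated by a 2-edge cut that contains an edge of $x$, since otherwise they could be identified. So no two classes are joined by three edge-disjoint paths, and every edge lies on exactly one cycle. Also, every cycle $\Gamma$ contains some number $q_\Gamma\ge1$ of edges of $x$, because a 2-edge cut that separates two of its classes consists of two of its edges. If there are $\nu$ classes and $\gamma$ cycles, the graph has $\nu-1+\gamma$ edges.

Delete from $T$ its $\nu-1+\gamma-|x|$ edges between different classes, and call the remaining subtrees *pieces*. Let $\pi_N$ be the number of pieces in class $N$. Each deletion creates one new subtree, so
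$$\sum_N(\pi_N-1)+\sum_\Gamma(q_\Gamma-1)=\kappa-1.\tag{1}$$

A piece $K$ inherits $d,a,c$ from its component. Let $\ell_K$ be the number of leaves of $T$ in $K$, and $k_K$ the number of edges of $T$ leaving $K$. Then $k_K+\ell_K\le d_K$, and $k_K\ge2$ if $\ell_K=0$. The pieces of a component form a tree, so
$$\sum_{K\subseteq C}(2\ell_K+k_K-2)=2(d_C-1).\tag{2}$$

On a cycle with $q_\Gamma\ge2$, the edges of $x$ weigh at most $2q_\Gamma\le4(q_\Gamma-1)$. By (1) and (2), it suffices to pay for the other cycles while charging each class $N$ at most
$$4(\pi_N-1)+\sum_{K\subseteq N}a_K(2\ell_K+k_K-2).$$

*The charges.* Let $\Gamma$ contain exactly one edge $e$ of $x$. Two edges of $\Gamma$ meet at each of its classes, and at least one of them belongs to $T$. Choose such an edge, let $K$ be its piece in this class, and let $K'$ be the piece of the other edge. Charge $K$ the amount $a_{K'}$ if $K'$ contains a leaf, and a further $c_K+c_{K'}$ if $K'\ne K$.

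These charges cover $\delta_e$. The leaf contributions are paid at the classes containing the ends of $e$. If the ends lie in different components, then the walk along $\Gamma-e$ from one end to the other must leave the first component and enter the second. Each of these events is a change of piece inside a class, which pays the corresponding rate $c$. Finally, $K$ is charged at most $k_K$ times, since each edge lies on one cycle.

*The budget of a class.* Define the *excess* of $K$ as its total charge minus $a(2\ell+k-2)$, omitting subscripts. If every charge to $K$ is at most $\theta$, its excess is at most
$$k(\theta-a)+2a(1-\ell).$$
We must show that the excesses in $N$ sum to at most $4(\pi_N-1)$.

Suppose $\pi_N=1$. If $\ell\ge1$, take $\theta=a$. If $\ell=0$, take $\theta=0$ and use $k\ge2$. In both cases the excess is at most zero.

Suppose $\pi=\pi_N\ge2$. We may always take $\theta=1+c$. If no other piece of $N$ contains a leaf, we may take $\theta=\max\{a,c+\frac12\}$ when $\ell\ge1$, and $\theta=c+\frac12$ when $\ell=0$. The bounds on $k$ give the following bounds on the excess.

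| Leaf in $K$ | Leaf in another piece of $N$ | $d=2$ | $d=3$ | Other $d$ |
|---|---|---|---|---|
| yes | no | 1/2 | 1/3 | 0 |
| yes | yes | 1 | 4/3 | 0 |
| no | no | 2 | 11/6 | 1 |
| no | yes | 3 | 10/3 | 2 |

According as no piece, one piece, or at least two pieces contain a leaf, the total excess is at most
$$2\pi,\qquad \tfrac12+\tfrac{10}3(\pi-1),\qquad\text{or}\qquad\tfrac83+\tfrac{10}3(\pi-2).$$
Each of these is at most $4(\pi-1)$. ∎

**Theorem 7.** *With the weights above, LRcov is a polynomial-time $5/2$-approximation algorithm for the 2-edge-connected spanning subgraph problem. For every $r<5/2$ there is an instance on which, in the edge variables, neither LRcov nor LRmin has an $r$-run.*

*Proof.* *Upper bound.* A set that is feasible with respect to $z$ has an edge at every node of degree one in $T$, and two edges at every isolated node. If $\kappa\ge2$, it also has two edges leaving every component. In that case $\delta\cdot x\ge\sum_C\beta_C$, where $\beta_C$ is as follows.

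| $d_C$ | 1 | 2 | 3 | $d\ge4$ |
|---|---|---|---|---|
| $\beta_C$ | 2 | 2 | 8/3 | $d$ |
| $4+2(d_C-1)a_C$ | 4 | 5 | 20/3 | $2d+2$ |

In each column the last entry is at most $\frac52\beta_C$. By Lemma 2, $\delta$ is $5/2$-effective. If $\kappa=1$, then $da\le\delta\cdot x\le2(d-1)a$, and the same conclusion holds. The algorithm subtracts the largest possible multiple of $\delta$ in each of at most $|E|$ steps, so it runs in polynomial time.

*Lower bound.* Take $h\ge3$ disjoint paths $1_i,2_i,3_i,4_i,5_i$. Call $1_i,5_i$ the *ends*, $2_i,4_i$ the *quarters*, and $3_i$ the *middle* of path $i$. Subdivide every path edge once, and let $Z$ be the resulting edge set. Add all edges of four types:

- I: from an end to an end of another path;
- II: from an end to the middle of its own path;
- III: from an end to a quarter of another path;
- IV: from a middle to a quarter of another path.

The subdivision vertices have degree two, so every solution contains $Z$. We ignore these vertices from now on. Consider the solutions obtained by adding the following edges to $Z$. In the first three rows, $i$ ranges over all indices modulo $h$.

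| | Added edges | Number of each type |
|---|---|---|
| $v^1$ | $5_i1_{i+1}$ | $(h,0,0,0)$ |
| $v^2$ | $1_i3_i,\ 5_i3_i,\ 3_i2_{i+1}$ | $(0,2h,0,h)$ |
| $v^3$ | $1_i3_i,\ 5_i2_{i+1}$ | $(0,h,h,0)$ |
| $u^1$ | $1_i3_i,\ 5_i3_i,\ 1_i1_1,\ 1_i5_1$ for $i\ge2$ | $(2h-2,2h-2,0,0)$ |
| $u^2$ | $3_i2_{i+1},\ 5_i2_{i+1},\ 4_i1_{i+1},\ 4_i3_{i+1}$ for $i<h$, and $1_13_1,\ 5_h3_h$ | $(0,2,2h-2,2h-2)$ |

All five graphs are 2-edge-connected. In particular, $u^2$ is a chain of copies of $K_{2,4}$ with a triangle at either end. In $v^2$, exactly two edges leave each path, so its edges of type IV are indispensable. Every other added edge in the table is incident to a vertex of degree two within its block. Hence all five solutions are $Z$-critical.

Average each solution over all permutations and reversals of the paths. The averages, written with a bar, are constant on each type. With $\lambda=3-1/(h-1)$, the table shows that outside $Z$,
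$$\lambda\bar u^1+\bar u^2=\frac{6h-8}{h}\,\bar v^1+\frac{2h-2}{h}\,(\bar v^2+\bar v^3).$$
Normalizing the two sides gives convex combinations $u,v$ with $u=tv$ outside $Z$, where
$$t=\frac{10h-12}{h(\lambda+1)}>\frac52-\frac3h .$$
On $Z$ we have $tv-u=t-1>0$. This proves (O1).

For (O2), let $\delta$ vanish on $Z$ and be orthogonal to all $Z$-critical solutions. Fix a path $i$, in either orientation, and join the other paths into a cycle $R$ by edges of type I. Attach path $i$ in one of three ways:

1. by any edge from $1_i$ to $R$, and an edge of type III from $5_i$ to $R$;
2. by edges of type III from $1_i$ and from $4_i$ to $R$, and the edge $5_i3_i$;
3. by an edge of type III from $1_i$ to $R$, any edge from $3_i$ to $R$, and the edge $5_i3_i$.

The attaching edges are indispensable. At most one end on $R$ receives an attaching edge, so every edge of type I in $R$ is still incident to a vertex of degree two. Thus these solutions are $Z$-critical.

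By the first family, all edges from a given end to other paths have equal weight. The edges of type I connect all the ends, so $\delta$ takes a single value on types I and III. By $v^1$ this value is zero. The second family then gives $\delta=0$ on type II, and the third gives $\delta=0$ on type IV.

So $Z$ is a $t$-obstruction, and Theorem 3 applies for all sufficiently large $h$. ∎

**Set Cover.** Here $E$ is a family of subsets of $m$ points, and a solution must cover all the points.

**Theorem 8.** *For even $m\ge6$, the least ratio that LRcov attains on all set cover problems with $m$ points, with one variable per set, is $(m+2)/4$.*

*Proof.* Suppose $z$ leaves $k\ge1$ points uncovered, and let $\delta_S$ count the uncovered points in $S$. Every cover of these points weighs at least $k$. In a minimal cover with $q$ sets, each set has a private point, so each weighs at most $k-q+1$. The total is at most $\lfloor(k+1)^2/4\rfloor$. Its ratio to $k$ is $(k+2)/4$ for even $k$, and at most $(k+3)/4$ for odd $k$. Both are at most $(m+2)/4$.

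For the lower bound, let $m=2h$ and let $E$ consist of all $h$-subsets. Two complementary sets form a minimal cover. So do the $h+1$ sets containing a fixed $(h-1)$-set. Averaging over permutations of the points gives (O1) for $Z=\emptyset$ and $t=(h+1)/2=(m+2)/4$.

For (O2), let $|S\cap S'|=h-1$. Choose distinct points $o_1,o_2\notin S\cup S'$, and let $R_i$ be the complement of $(S\cap S')\cup\{o_i\}$. Both $\{R_1,R_2,S\}$ and $\{R_1,R_2,S'\}$ are minimal covers. So a function orthogonal to all minimal covers has $\delta_S=\delta_{S'}$. It is therefore constant, and hence zero. ∎

The integrality gap is at most $1+\ln m$ [11]. By Theorem 5, slack variables thus reduce the best ratio from linear to at most logarithmic in $m$. By Theorem 3, no extension gives any improvement if the weights must be non-negative.

**Survivable Network Design.** We seek a cheapest subgraph of an undirected graph that contains a prescribed number of edge-disjoint paths between each pair of vertices. Jain [16] finds a solution within a factor 2 of the cut relaxation. By Theorem 5, LRmin has a 2-run on the equality form of the cut program for all edge penalties. In the edge variables no constant ratio is attainable.

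**Theorem 9.** *There are arbitrarily large instances, with a single requirement of value 2, on which neither LRcov nor LRmin has an $r$-run in the edge variables for any $r\le|V|/10$.*

*Proof.* Let $m\ge2$. Attach two paths $L_1,L_2$ to a vertex $s$ and two paths $L_3,L_4$ to a vertex $s'$, each with $m$ further vertices. Call them *legs*, and let $Z$ be their edge set. Add $m+3$ *hubs*, each adjacent to all $4m$ leg vertices. Thus $|V|=5m+5$. We require two edge-disjoint paths between $s$ and $s'$.

A *short* solution joins one hub to one vertex of each leg, and contains the initial segments of the legs up to these vertices.

A *long* solution contains all of $L_1=s,a_1,\dots,a_m$ and the first edge of each other leg. Let $a_0$ be the first vertex of $L_2$ after $s$. The solution also contains $m+2$ two-edge paths through distinct hubs. They join $a_{i-1}$ to $a_i$ for $1\le i\le m$, and join $a_m$ to the two neighbors of $s'$. Images of this solution under symmetries of the instance are also called long.

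Each of these solutions is a chain of cycles from $s$ to $s'$, to which the unused edges of $Z$ add only pendant paths. Hence each is $Z$-critical.

Let $u$ be the average of the long solutions. Let $w_i$ count the hub edges of a long solution that meet a leg at its $i$-th vertex. Then $\sum_iw_i=2m+4$ and $w_m=3$. Let $v$ be the mean of a random short solution that uses a uniform hub and, with probability $w_i/(2m+4)$, the $i$-th vertex of every leg.

With $t=m/2+1$, we have $u=tv$ on the hub edges. On the first edge of a leg, $u=v=1$. On every other leg edge, $u=1/4$ and $tv\ge3/4$. This proves (O1).

Now let $\delta$ vanish on $Z$ and be orthogonal to these solutions. Moving one attachment of a short solution shows that the weight of a hub edge depends only on its leg and its hub. Rerouting the two-edge path from $a_1$ to $a_2$ through the unused hub shows that it depends only on the leg. Call the four weights $\delta_1,\dots,\delta_4$. Short and long solutions give
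$$\delta_1+\delta_2+\delta_3+\delta_4=0,\qquad(2m+1)\delta_1+\delta_2+\delta_3+\delta_4=0 .$$
Thus $\delta_1=0$, and by symmetry $\delta=0$. This proves (O2). Since $t>|V|/10$, Theorem 3 completes the proof. ∎
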